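# When Do Deep-Unfolded Aggregation Weights Settle? An Exact Oscillation Threshold for Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep unfolding learns a separate vector of aggregation weights for every round of federated learning. The known convergence bound for these weights is useful only if their variance over the rounds vanishes. This paper determines when it does, for strongly convex clients in general position and small learning rates. The answer depends on one number $R$, computed from the clients' gradients, Hessians, and drift at the optimum. If $R\le1$, the weights that minimize the unfolded loss settle to constants. If $R>1$, they keep oscillating with an amplitude that does not shrink with the learning rate, and they outperform every constant weighting. With $K$ equally important clients, oscillation reduces the steady-state loss by a factor of at most $K$, and this factor is sharp. For two clients, the limiting variance and loss are obtained in closed form.

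**Index Terms.** Federated learning, deep unfolding, client drift, optimal periodic control

## I. Introduction

In federated learning, clients update a shared model on their own data, and a server averages the results [1]. When the clients are heterogeneous, their local updates drift apart and the averaged model converges to a biased point. The aggregation weights are the simplest means by which the server can respond.

Nakai-Kasai and Wadayama [2] proposed learning these weights by deep unfolding. The $T$ rounds are treated as layers of a network, and the weights of all rounds are trained to minimize the accumulated loss. Their convergence bound contains a term proportional to the variance of the learned weights over the rounds. The usual rate follows if this variance is $O(1/\sqrt T)$, which they observed in an experiment with two IID clients.

The variance, however, is an outcome of training and cannot be chosen by the user. We therefore ask: *does minimizing the unfolded loss make the weights settle, and if not, what does their oscillation achieve?*

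A small learning rate might seem to rule out useful oscillation, because rapid changes of the weights average out. But the bias and the displacement caused by one change of the weights are both proportional to the learning rate. If this displacement is correlated with the changing curvature, it produces a net motion that can cancel part of the bias. Whether the cancellation is worth the displacement does not depend on the learning rate.

This paper resolves the trade-off. Theorem 1 gives a necessary and sufficient condition for the variance to vanish. Theorem 2 gives the largest possible improvement over constant weights. Theorem 3 solves the two-client case, in which the learned weights start to alternate at an explicit threshold. All three concern global near-minimizers of the unfolded loss and allow any initial model.

## II. Related Work

Several methods learn or estimate aggregation weights [2]–[5]. To our knowledge, the long-run behavior of the minimizers of the unfolded loss has not been characterized.

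The bias of federated averaging (FedAvg) with fixed weights was studied in [6], and Mangold et al. [7] obtained its exact first-order expansion. Control variates [8] and extrapolation [7] correct the bias by changing the algorithm. We keep the algorithm and optimize over all weight schedules. Prescribed time-varying participation was analyzed in [9], [10]. These analyses give convergence bounds for a given pattern and do not identify the optimal one.

The closest work in learning is that of Rukhovich et al. [11]. They use Lie brackets of gradient fields to obtain a local necessary condition for a domain-weight schedule to be optimal under gradient flow. Our threshold arises from the balance between the bias of discrete local updates and the accumulated cost of oscillation, and it is both necessary and sufficient.

Three ideas are taken from control theory. Testing a steady state by sinusoidal perturbations is the $\pi$-test of optimal periodic control [12], [13]. Adding a telescoping multiplier term to the loss is the dissipativity approach to turnpike properties [14], [15]. The geometric decay of tail costs is a standard argument in receding-horizon control [16]. The $\pi$-test is local, and the dissipativity approach needs a global inequality as an input. We prove such an inequality for federated learning, uniformly as the learning rate vanishes, and show that it matches the local test.

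## III. Preliminaries

### A. Notation

We write $\|x\|_H^2=x^*Hx$, where $*$ is the conjugate transpose. The unit vectors are $e_k$, and $\mathbf 1$ is the all-ones vector. The probability simplex in $\mathbb R^K$ is $\Delta$, and $\mathcal U=\{u\in\mathbb R^K:\mathbf 1^{\mathrm T}u=0\}$. Positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on the learning rate, the horizon, or the schedule.

### B. Federated Learning

There are $K\ge2$ clients. The objective is $f=\sum_kp_kf_k$ on $\mathbb R^d$, where $p\in\Delta$ and $p_{\min}=\min_kp_k>0$. We translate so that $f$ has minimum value $0$ at $w=0$.

Given the model $w$, client $k$ returns $F_k(w)=w-\eta\Phi_k(w,\eta)$, where $\eta$ is the total step length of a round. From a fixed $w_0$, a *schedule* $\Theta=(\Theta_0,\dots,\Theta_{T-1})\in\Delta^T$ generates

$$w_{t+1}=F_{\Theta_t}(w_t),\qquad F_\theta=\sum_k\theta_kF_k. \tag{1}$$

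**Assumption 1.** Each $f_k$ is $C^3$ and strongly convex.

**Assumption 2.** Each $\Phi_k$ is $C^2$ in $(w,\eta)$, and $\Phi_k(w,0)=\nabla f_k(w)$.

**Assumption 3.** The gradients $g_k=\nabla f_k(0)$ are affinely independent.

Assumption 3 is generic when $d\ge K-1$. Assumption 2 covers FedAvg with whole epochs over equal-sized minibatches with $C^3$ losses. Unequal numbers of local steps give $\Phi_k(w,0)=c_k\nabla f_k(w)$. This reduces to our setting on replacing $f_k$ by $c_kf_k$ and taking new weights proportional to $p_k/c_k$.

Random reshuffling of the minibatches is covered by the following lemma. All proofs are in the Appendix, except for the examples of Sect. V.

**Lemma 1.** *Suppose that the client updates are drawn, independently and identically across rounds, from a finite family satisfying Assumption 2. Let $\Phi_k$ denote their mean. Uniformly over schedules and rounds, the expected value of $f$ along the random trajectory is $f(w_t)+O(\eta^3)$.*

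### C. Deep Unfolding-based Weights

The unfolded loss is $\mathcal L(\Theta)=\sum_{t=1}^Tf(w_t)$. For $p_k=1/K$, this is the training loss of [2] up to normalization, with the clients' losses evaluated at the aggregated models. We call a schedule *learned* if

$$\mathcal L(\Theta)\le\min\mathcal L+\epsilon\eta^2T. \tag{2}$$

All limits are taken along sequences with

$$\eta\to0,\qquad \frac{\eta T}{\log(1/\eta)}\to\infty,\qquad\epsilon\to0.$$

This includes the choice $\eta\asymp T^{-1/2}$ of [2], for which (2) allows an optimization error $o(1)$. By Lemma 1, reshuffling only adds $O(\eta)$ to $\epsilon$.

Let $n=\lceil(T\log(1/\eta)/\eta)^{1/2}\rceil$, so that $\log(1/\eta)/\eta\ll n\ll T$. Let $\langle\cdot\rangle$ denote the average over $n\le t<T$. The variance of the weights and the normalized steady-state loss are

$$\operatorname{Var}(\Theta)=\frac1{KT}\sum_{t=0}^{T-1}\Big\|\Theta_t-\frac1T\sum_{t'=0}^{T-1}\Theta_{t'}\Big\|^2,\qquad S(\Theta)=\frac{\langle f(w_t)\rangle}{\eta^2}.$$

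### D. Best Constant Weights

Define $A_k=\nabla^2f_k(0)$ and

$$A(u)=\sum_ku_kA_k,\quad H=A(p),\quad Gu=\sum_ku_kg_k,\quad b=-\sum_kp_k\,\partial_\eta\Phi_k(0,0).$$

The vector $b$ is the client drift. We have $Gp=0$, and $G$ maps $\mathcal U$ bijectively onto $V=\operatorname{span}\{g_k\}$. Let $z$ be the unique vector satisfying

$$z\perp V,\qquad Hz-b\in V,$$

and put $Z=\|z\|_H^2=z^{\mathrm T}b$.

**Lemma 2.** *Let $w(\theta)$ be the limit of (1) under constant weights $\theta$. Let $\bar\theta$ minimize $f(w(\theta))$ over $\Delta$, and put $\bar w=w(\bar\theta)$. Then $\bar\theta=p+O(\eta)$ and $\bar w=\eta z+O(\eta^2)$. The minimum of $S$ over constant schedules tends to $Z/2$.*

Thus $\eta z$ is the bias that constant weights cannot remove.

## IV. Settling and Oscillation of Learned Weights

### A. Oscillation Threshold

Consider the set

$$\mathcal W=\left\{\frac{(Gu)^*A(u)z}{\|Gu\|_H^2}:\ u\in\mathbb C^K\setminus\{0\},\ \mathbf 1^{\mathrm T}u=0\right\}.$$

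It is the numerical range of a $(K-1)\times(K-1)$ matrix. The *oscillation index* is

$$R=2\max_{\zeta\in\mathcal W}\big(|\zeta|+\operatorname{Re}\zeta\big)=2\max_{\zeta\in\mathcal W,\ \omega\in\mathbb R}\operatorname{Re}\big[(1-e^{i\omega})\zeta\big]\ge0. \tag{3}$$

**Theorem 1.** *Under Assumptions 1–3, learned schedules have the following properties.*

1. *If $R\le1$, then $\operatorname{Var}(\Theta)\to0$ and $S(\Theta)\to Z/2$.*
2. *If $R<1$, there is $s_0=O(\log(1/\eta)/\eta)$ such that $\sum_{t\ge s_0}\|\Theta_t-\bar\theta\|^2\le C(1/\eta+\epsilon T)$. In particular,*
$$\operatorname{Var}(\Theta)\le C\left(\frac{\log(1/\eta)}{\eta T}+\epsilon\right).$$
3. *If $R>1$, then $\liminf\operatorname{Var}(\Theta)>0$ and $\limsup S(\Theta)<Z/2$.*

Take $\eta\asymp T^{-1/2}$ and $\epsilon=O(T^{-1/2})$. If $R<1$, the variance condition of [2] holds up to a factor $\log T$, and it holds as stated once the first $s_0$ rounds are discarded. Equal Hessians give $R=0$, which agrees qualitatively with the IID experiment in [2].

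If $R>1$, the variance term in the bound of [2] does not tend to zero. This does not indicate slow convergence. The steady-state loss is $O(1/T)$ and is strictly smaller than that of any constant weights.

### B. Gain from Oscillation

**Theorem 2.** *Under Assumptions 1–3, every sequence of schedules, learned or not, satisfies $\liminf S\ge Z/2$ if $R\le1$, and*

$$\liminf S(\Theta)\ge\frac Z2\max\left\{p_{\min},\ \frac{2R-1}{R^2}\right\}\quad\text{if }R>1. \tag{4}$$

*For every $K$, there are FedAvg instances with $p_k=1/K$ whose learned schedules have $\limsup S/(Z/2)$ arbitrarily close to $1/K$.*

Hence round-dependent weights are worth at most a factor $K$ for equally important clients, whatever the dimension, the conditioning, or the number of local steps.

Upper bounds on $S$ come from periodic motions on the scale $w=\eta x$. Let an overline denote the average over a period. A *pattern* is a periodic sequence $(x_t,\theta_t)\in\mathbb R^d\times\Delta$ such that

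$$x_{t+1}=x_t-G\theta_t,\qquad\overline{A(\theta_t)x_t}-b\in V. \tag{5}$$

Its *value* is $P=\frac12\overline{\|x_t\|_H^2}$. The constant pattern $(z,p)$ has value $Z/2$.

**Lemma 3.** *Learned schedules satisfy $\limsup S(\Theta)\le P$ for every pattern.*

### C. Example: Two-Client FedAvg

Suppose that every client takes $\tau$ full-gradient steps of length $\eta/\tau$. Taylor expansion gives

$$b=\gamma\sum_kp_kA_kg_k,\qquad\gamma=\frac{\tau-1}{2\tau}. \tag{6}$$

For $K=2$ and $p=(\frac12,\frac12)$, put $g=g_1-g_2$ and $D=A_1-A_2$. Then $b=\gamma Dg/4$ and $R=4g^{\mathrm T}Dz/\|g\|_H^2$.

**Theorem 3.** *In this two-client setting, if $R>1$, learned schedules satisfy*

$$\operatorname{Var}(\Theta)\to\frac{\tau-1}{4\tau}\Big(1-\frac1R\Big),\qquad S(\Theta)\to\frac Z2\cdot\frac{2R-1}{R^2}.$$

*The weights alternate around $1/2$, in the sense that $\frac1T\sum_t(\Theta_{t,1}+\Theta_{t+1,1}-1)^2\to0$.*

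*Moreover, let $\kappa$ be the ratio of the largest to the smallest eigenvalue occurring in $A_1,A_2$. Then*

$$R\le\frac{2(\tau-1)}{\tau}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2, \tag{7}$$

*and equality is attained for every $\tau$ and $\kappa$.*

Two such clients therefore always settle if $\tau\le2$ or $\kappa\le3+2\sqrt2$. For every larger $\kappa$, some instances oscillate once $\tau$ is large enough. The supremum of the gain in this setting is $4/3$.

## V. Explicit Environments

In this section $p_k=1/K$ and $f_k(w)=\frac12w^{\mathrm T}A_kw+g_k^{\mathrm T}w$. In each environment $H=I$. We write $E_{ij}=e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$.

### A. Two Clients

Let $A_{1,2}=I\pm\delta E_{12}$ and $g_{1,2}=\pm e_1$ in $\mathbb R^2$, with $0\le\delta<1$. Then $z=b=\gamma\delta e_2$, $R=4\gamma\delta^2$, and $\kappa=(1+\delta)/(1-\delta)$. This gives equality in (7).

For $\tau=10$ and $\delta=0.9$, we have $R=1.458$. The limiting variance is about $0.071$, which corresponds to weights alternating between $0.77$ and $0.23$.

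### B. Three Clients

With three clients, good conditioning does not prevent oscillation. In $\mathbb R^3$, take $0<\delta<1/2$, $\alpha>0$, and

$$A_{1,2}=I+\delta(E_{13}\pm E_{23}),\quad A_3=I-2\delta E_{13},\quad g_{1,2}=e_1\pm\alpha e_2,\quad g_3=-2e_1.$$

By (6), $z=b=\gamma\delta(2+2\alpha/3)e_3$. Choosing $u=(1,-1,0)$ in $\mathcal W$ gives $R\ge8\gamma\delta^2/\alpha$. Thus $R>1$ for small $\alpha$, for every $\tau\ge2$ and with Hessians arbitrarily close to $I$.

### C. Sharpness of the Factor K

Let $d=K$ and $0<\delta<1$, and read indices modulo $K$. Take

$$A_k=(1-\delta)Ke_ke_k^{\mathrm T}+\delta I,\qquad g_k=e_k-e_{k+1}.$$

Then $V=\mathbf 1^\perp$ and $\frac1K\sum_kA_kg_k=(1-\delta)\mathbf 1$.

Give client $k$ two minibatches, with the strongly convex losses $f_k\pm(\frac\delta4\|w\|^2+\alpha\mathbf 1^{\mathrm T}w)$. Each round is one epoch in random order with step length $\eta/2$. Averaging over the two orders gives

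$$-\partial_\eta\Phi_k(0,0)=\tfrac14\big(A_kg_k-\tfrac{\alpha\delta}2\mathbf 1\big).$$

We can therefore choose $\alpha$ so that $b=(1-\delta+\delta/K)\mathbf 1$. Then $z=b$ and $Z\ge K(1-\delta)^2$.

The round-robin sequence $x_t=\theta_t=e_t$ satisfies (5), because $\overline{A_te_t}=b$. Its value is $1/2$. Lemma 3 gives

$$\limsup\frac{S}{Z/2}\le\frac1{K(1-\delta)^2}.$$

Letting $\delta\to0$ proves the last statement of Theorem 2.

A gain linear in $K$ also occurs without minibatches. With $\tau\ge2$ full-gradient steps, $z=b=\gamma(1-\delta)\mathbf 1$. The sequence $x_t=a(e_t-p)$, $\theta_t=p+x_t$, with $a^2=\gamma K/(K-1)<1$, is a pattern of value $\gamma/2$. The gain is then at least $\gamma K(1-\delta)^2$.

## VI. Conclusion

Deep-unfolded aggregation weights settle exactly when the index $R$ is at most one. Above this threshold, their oscillation cancels part of the client drift that constant weights cannot remove. The sharp limit of this gain is a factor $K$ for equally important clients.

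The results describe near-minimizers of the unfolded loss, not the path of a particular training algorithm. They do not cover nonconvex clients, affinely dependent gradients, or minibatches sampled with replacement. We also leave open whether the logarithm in Theorem 1 can be removed.

## Appendix

Throughout, $\eta$ is sufficiently small. On any fixed ball, the Jacobian of $F_k$ is $I-\eta\nabla^2f_k+O(\eta^2)$, and $F_k(0)=-\eta g_k+O(\eta^2)$. Hence there is a closed ball, centered at $0$ and containing $w_0$, that every $F_\theta$ maps into itself as a $(1-c\eta)$-contraction. On this ball, $\|w_{t+1}-w_t\|\le C\eta$ and $c\|w\|^2\le f(w)\le C\|w\|^2$.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Choose the ball to be invariant for the whole finite family. Let $d_t$ be the random iterate minus $w_t$. All members of the family have the same $\Phi_k(\cdot,0)$. A random round therefore differs from the mean round by a conditionally centered term of size $O(\eta^2)$. The second derivatives of $F_\theta$ in $w$ are $O(\eta)$, so

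$$\mathbb E\|d_{t+1}\|^2\le(1-c\eta)\mathbb E\|d_t\|^2+C\eta^4,\qquad\|\mathbb Ed_{t+1}\|\le(1-c\eta)\|\mathbb Ed_t\|+C\eta\,\mathbb E\|d_t\|^2.$$

Both quantities are $O(\eta^3)$. Taylor expansion of $f$ proves the lemma. ∎

*Lemma 2.* Since $F_p(0)=O(\eta^2)$, contraction gives $w(p)=O(\eta)$. Optimality then gives $\bar w=O(\eta)$. Put

$$\phi_k=\Phi_k(\bar w,\eta)=g_k+O(\eta),\qquad J_k=\partial_w\Phi_k(\bar w,\eta)=A_k+O(\eta).$$

The fixed-point equation $\sum_k\bar\theta_k\phi_k=0$ implies $G\bar\theta=O(\eta)$. Thus $\bar\theta=p+O(\eta)$ is interior to $\Delta$, and $J=\sum_k\bar\theta_kJ_k=H+O(\eta)$. Define $\lambda$ by $\eta J^{\mathrm T}\lambda=\nabla f(\bar w)$. Then $\lambda=\bar w/\eta+O(\eta)$.

The derivative of $w(\theta)$ at $\bar\theta$ in a direction $u\in\mathcal U$ is $-J^{-1}\sum_ku_k\phi_k$. By stationarity, $\lambda^{\mathrm T}\phi_k$ does not depend on $k$. The fixed-point equation shows that the common value is zero, so $\lambda^{\mathrm T}g_k=O(\eta)$.

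Expanding the fixed-point equation gives $G\bar\theta+H\bar w-\eta b=O(\eta^2)$. Hence $\lambda$ satisfies the nonsingular linear system defining $z$, up to $O(\eta)$. We obtain $\bar w=\eta z+O(\eta^2)$ and

$$\lambda=z+O(\eta),\qquad\lambda^{\mathrm T}\phi_k=0\ \text{ for all }k,\qquad\eta J^{\mathrm T}\lambda=\nabla f(\bar w). \tag{8}$$

Finally, under any constant weights, $\|w_t-w(\theta)\|\le Ce^{-c\eta n}=o(\eta)$ for $t\ge n$. This proves the statement about $S$. ∎

### B. Proof of Lemma 3

We will use the following *decay principle* twice. Let $y_t$ be a bounded sequence, let $Y_s=\sum_{t=s}^T\|y_t\|^2$, and let $E\ge\eta$. Suppose that

$$Y_s\le C_1(\|y_s\|^2/\eta+E)\qquad(s\le T/2).$$

Since $\|y_s\|^2=Y_s-Y_{s+1}$, we have $Y_{s+1}-C_1E\le(1-\eta/C_1)(Y_s-C_1E)$. Also $Y_0-C_1E\le C/\eta$. Therefore $Y_{s_0}\le CE$ for some $s_0=O(\log(1/\eta)/\eta)$.

Now fix a pattern. Summing (5) over a period gives $\overline{\theta_t}=p$. Choose $q\in\mathcal U$ with $Gq=b-\overline{A(\theta_t)x_t}$, and choose $\chi>0$ with $\chi p+q\ge0$. The weights

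$$\Theta'_t=(1-\chi\eta)\theta_t+\eta(\chi p+q)$$

belong to $\Delta$. The periodic sequence

$$h_t=Gq-\chi G\theta_t+A(\theta_t)x_t+\sum_k\theta_{t,k}\,\partial_\eta\Phi_k(0,0)$$

has mean zero, so $x'_{t+1}=x'_t-h_t$ has a periodic solution. For $\tilde w_t=\eta x_t+\eta^2x'_t$, Taylor expansion gives $F_{\Theta'_t}(\tilde w_t)=\tilde w_{t+1}+O(\eta^3)$.

If a trajectory switches to $\Theta'$ at round $s$, contraction shows that its distance from $\eta x_t$ at round $t\ge s$ is at most

$$C(1-c\eta)^{t-s}(\|w_s\|+\eta)+C\eta^2.$$

Its remaining loss is consequently at most $P\eta^2T+C(\eta^3T+\eta+\|w_s\|^2/\eta)$. By (2), switching cannot improve a learned schedule by more than $\epsilon\eta^2T$. Thus a learned schedule satisfies, for every $s$,

$$\sum_{t=s+1}^Tf(w_t)\le(P+o(1))\eta^2T+C\|w_s\|^2/\eta. \tag{9}$$

The decay principle with $E=\eta^2T$ gives $\sum_{t\ge s_0}\|w_t\|^2\le C\eta^2T$. Some $s\in[s_0,n)$ therefore has

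$$\frac{\|w_s\|^2}{\eta}\le\frac{C\eta^2T}{\eta(n-s_0)}=o(\eta^2T).$$

Substituting this $s$ into (9) proves the lemma. ∎

### C. Estimates for an Arbitrary Schedule

Put $y_t=w_t-\bar w$, $u_t=\Theta_t-\bar\theta$, and $\rho_t=\|y_t\|+\|y_{t+1}\|$. Let $\hat y_t$ be the Euclidean projection of $y_t$ onto the ball of radius $\sqrt\eta$. The remainder

$$\mathcal D_t=f(w_t)-f(\bar w)-\nabla f(\bar w)^{\mathrm T}y_t$$

satisfies

$$\mathcal D_t\ge c\|y_t\|^2,\qquad\mathcal D_t\ge\tfrac12(1-C\sqrt\eta)\|\hat y_t\|_H^2. \tag{10}$$

The second inequality follows from Taylor expansion inside the small ball and from monotonicity of the remainder along rays.

Let $\Pi$ be the $H$-orthogonal projection onto $V$. Define a matrix $B$ by $B=B\Pi$ and $BGu=A(u)z$ for $u\in\mathcal U$.

Fix $s\le T/2$. Unmarked sums below run over $s\le t<T$. Put

$$Y=\sum_{t=s}^T\|y_t\|^2,\qquad\mathcal E=\sqrt\eta\,Y+\sqrt{\eta Y}+\eta,\qquad X=\eta\sum y_t^{\mathrm T}A(u_t)z.$$

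**Lemma 4.** *For any $a\in\mathbb R^d$, let $v_t=\Pi(\hat y_t-a)$. Then*

$$y_{t+1}-y_t=-\eta Gu_t+O(\eta\rho_t),\qquad\eta\|u_t\|\le C\rho_t, \tag{11}$$

$$\|y_s\|^2+\|y_T\|^2=O(\mathcal E), \tag{12}$$

$$\sum\nabla f(\bar w)^{\mathrm T}y_t=-X+O(\mathcal E), \tag{13}$$

$$X=\sum v_t^{\mathrm T}B(v_t-v_{t+1})+O(\mathcal E+\|a\|^2), \tag{14}$$

$$X\le\frac R2\sum\|\hat y_t-a\|_H^2+C(\mathcal E+\|a\|^2). \tag{15}$$

*Proof.* Expanding (1) at $\bar w$ gives

$$y_{t+1}-y_t=-\eta\sum_ku_{t,k}\phi_k-\eta\sum_k\Theta_{t,k}J_ky_t+O(\eta\|y_t\|^2). \tag{16}$$

The right-hand side is $-\eta Gu_t+O(\eta^2\|u_t\|+\eta\|y_t\|)$. Since $\|Gu\|\ge c\|u\|$ on $\mathcal U$, both parts of (11) follow.

For $r\in\{s,T\}$, compare $y_r$ with the $j$ nearest iterates in $[s,T]$ and average. The steps are $O(\eta)$, so $\|y_r\|^2\le2Y/j+Cj^2\eta^2$. The choice $j=\lceil\eta^{-1/2}\rceil$ gives (12).

By (8) and (16), $|\lambda^{\mathrm T}(y_{t+1}-y_t)|\le C\eta\|y_t\|$. The same comparison with $j=\lfloor1/\eta\rfloor$ bounds $|\lambda^{\mathrm T}y_r|$ by $C\eta$ times the sum of $\|y_t\|$ over those $j$ iterates. Cauchy–Schwarz gives $|\lambda^{\mathrm T}y_r|\le C\sqrt{\eta Y}$. Moreover, (8), (11), and (16) imply

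$$\lambda^{\mathrm T}(y_{t+1}-y_t)=-\nabla f(\bar w)^{\mathrm T}y_t-\eta\,y_t^{\mathrm T}A(u_t)z+O(\eta\rho_t^2).$$

Summation proves (13).

Next, (11) gives

$$\eta\,y_t^{\mathrm T}A(u_t)z=y_t^{\mathrm T}B(y_t-y_{t+1})+O(\eta\rho_t^2).$$

The component $y_t^\perp=(I-\Pi)y_t$ changes by $O(\eta\rho_t)$ per round. Its contribution to this expression is therefore

$$(y_t^\perp)^{\mathrm T}By_t-(y_{t+1}^\perp)^{\mathrm T}By_{t+1}+O(\eta\rho_t^2),$$

which sums to $O(\mathcal E)$.

In the remaining term $(\Pi y_t)^{\mathrm T}B(y_t-y_{t+1})$, replace $y$ by $\hat y$. Nothing changes unless $\rho_t>\sqrt\eta$. In that case both versions are $O(\eta\rho_t)=O(\sqrt\eta\rho_t^2)$, because the steps are $O(\eta)$ and the projection is nonexpansive. Subtracting $a$ adds only a telescoping term of size $O(\mathcal E+\|a\|^2)$. This proves (14).

Finally, write $v_t=Gc_t$ with $c_t\in\mathcal U$, and extend $c_t$ and $v_t$ by zero outside $[s,T]$. Let $\tilde c(\omega)=\sum_{t\in\mathbb Z}c_te^{-i\omega t}$. Parseval's identity and (3) give

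$$\sum_{t\in\mathbb Z}v_t^{\mathrm T}B(v_t-v_{t+1})=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[(1-e^{i\omega})(G\tilde c)^*A(\tilde c)z\big]\,d\omega\le\frac R2\sum_{t\in\mathbb Z}\|v_t\|_H^2.$$

The terms with $t=T$ are controlled by (12), and $\|v_t\|_H\le\|\hat y_t-a\|_H$. This proves (15). ∎

### D. Limits of Schedules with Bounded Loss

Consider any sequence of schedules with bounded $S$, and take $s=n$. Then $Y=O(\eta^2T)$ and $\mathcal E=o(\eta^2T)$.

In this subsection, put $x_t=y_t/\eta$ and $\hat x_t=\hat y_t/\eta$. The average $\langle\|x_t\|^2\rangle$ is bounded. Hence $x_t\ne\hat x_t$ in only an $O(\eta)$ fraction of the rounds, and $\langle\|x_t-\hat x_t\|\rangle=O(\sqrt\eta)$. Since $Gu_t$ and $\hat x_t-\hat x_{t+1}$ are bounded, (11) implies

$$\big\langle\|Gu_t-(\hat x_t-\hat x_{t+1})\|^2\big\rangle\to0. \tag{17}$$

Telescoping and (12) give $\langle u_t\rangle\to0$. Pass to a subsequence on which the following limits exist:

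$$\mu=\lim\langle x_t\rangle,\qquad\sigma^2=\lim\langle\|\hat x_t-\mu\|_H^2\rangle,\qquad\beta=\lim\langle x_t^{\mathrm T}A(u_t)z\rangle,$$

$$Q=\lim\langle\|A(u_t)z\|_{H^{-1}}^2\rangle,\qquad\nu=\lim\tfrac1K\langle\|u_t\|^2\rangle,\qquad S_\infty=\lim S.$$

Because $n/T\to0$ and $\langle u_t\rangle\to0$, we have $\nu=\lim\operatorname{Var}(\Theta)$.

**Lemma 5.** *These limits satisfy $2S_\infty\ge\sigma^2$ and*

$$2\beta\le R\sigma^2,\qquad\nu\le C\sigma^2,\qquad Q\le C\nu,\qquad Z+Q\le Z/p_{\min}. \tag{18}$$

*If $Z>0$, then also*

$$2S_\infty\ge\frac{(Z-\beta)^2}{Z}+\sigma^2\ge\frac{Z^2}{Z+Q}. \tag{19}$$

*Proof.* The first bound in (18) is (15) with $a=\eta\mu$. The second follows from (17), and the third is immediate.

For the fourth, $\langle\|A(\Theta_t)z\|_{H^{-1}}^2\rangle\to Z+Q$. Convexity and $\langle\Theta_t\rangle\to p$ give

$$Z+Q\le\sum_kp_k\,z^{\mathrm T}A_kH^{-1}A_kz\le\sum_kz^{\mathrm T}A_kz\le Z/p_{\min}.$$

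The middle inequality uses $p_kA_k\preceq H$, which implies $p_kA_kH^{-1}A_k\preceq A_k$.

By Lemma 2 and (10),

$$2S_\infty\ge Z+2z^{\mathrm T}H\mu+\|\mu\|_H^2+\sigma^2=\|z+\mu\|_H^2+\sigma^2.$$

Equation (13) gives $z^{\mathrm T}H(z+\mu)=Z-\beta$. Cauchy–Schwarz now proves the first inequality in (19).

Since $\langle u_t\rangle\to0$, we also have $\beta=\lim\langle(\hat x_t-\mu)^{\mathrm T}A(u_t)z\rangle$, so $|\beta|\le\sigma\sqrt Q$. Applying Cauchy–Schwarz to $Z\le|Z-\beta|+\sigma\sqrt Q$ proves the second inequality. ∎

### E. Proofs of Theorems 1 and 2

It suffices to prove each limit statement on the subsequences of Appendix D. Learned schedules have bounded $S$ by Lemma 3.

*Lower bounds in Theorem 2.* We may assume that $Z>0$, since $Z=0$ implies $R=0$. If $R\le1$, then (18) and (19) give

$$2S_\infty\ge Z+\frac{\beta^2}Z+(\sigma^2-2\beta),\qquad\sigma^2-2\beta\ge0. \tag{20}$$

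If $R>1$, they give

$$2S_\infty\ge Z\,\frac{2R-1}{R^2}+\frac1Z\Big(\beta-Z\Big(1-\frac1R\Big)\Big)^2+\Big(\sigma^2-\frac{2\beta}R\Big), \tag{21}$$

where the last term is nonnegative. They also give $2S_\infty\ge p_{\min}Z$. These are the required bounds, and sharpness was proved in Sect. V-C.

*Theorem 1, part 1.* The constant pattern gives $2S_\infty\le Z$. If $Z=0$, then $\sigma^2=0$. If $Z>0$, then (20) forces $\beta=0$, $\sigma^2=0$, and $2S_\infty=Z$. In both cases, (18) gives $\nu=0$.

*Theorem 1, part 2.* Let $s\le T/2$. Equations (10), (12), (13), and (15) with $a=0$ give

$$\sum\big(f(w_t)-f(\bar w)\big)=\sum\mathcal D_t-X+O(\mathcal E)\ge(1-R-C\sqrt\eta)\sum\mathcal D_t-C\mathcal E\ge cY-C\mathcal E.$$

By (12), shifting the summation range to $s<t\le T$ changes the left-hand side by $O(\mathcal E)$. For small $\eta$, Young's inequality gives $C\mathcal E\le cY/2+C'\eta$. Thus every schedule satisfies

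$$\sum_{t=s+1}^T\big(f(w_t)-f(\bar w)\big)\ge\frac c2Y-C'\eta. \tag{22}$$

Switching to $\bar\theta$ at round $s$ makes $\|y_t\|\le(1-c\eta)^{t-s}\|y_s\|$. Since $\nabla f(\bar w)=O(\eta)$, the left-hand side of (22) is then at most $C(\|y_s\|^2/\eta+\eta)$. By (2), a learned schedule therefore satisfies

$$Y\le C\big(\|y_s\|^2/\eta+\eta+\epsilon\eta^2T\big).$$

The decay principle gives $\sum_{t\ge s_0}\|y_t\|^2\le C(\eta+\epsilon\eta^2T)$. By (11), $\sum_{t\ge s_0}\|u_t\|^2\le C(1/\eta+\epsilon T)$. The first $s_0$ rounds contribute $O(s_0/T)$ to the variance.

*Theorem 1, part 3.* By (3), there are a complex zero-sum vector $u$ and a frequency $\omega$ such that

$$\Lambda:=2\operatorname{Re}\big[(1-e^{i\omega})(Gu)^*A(u)z\big]-\|Gu\|_H^2>0.$$

By continuity, we may take $\omega/\pi$ rational and not an integer. Put $c_t=\operatorname{Re}(e^{i\omega t}u)$ and $h=\overline{A(c_t-c_{t+1})Gc_t}$. For small $\alpha>0$, define

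$$\theta_t=p+\alpha(c_t-c_{t+1}),\qquad x_t=z-\alpha^2H^{-1}h+\alpha Gc_t.$$

Then $\theta_t\in\Delta$, $x_{t+1}=x_t-G\theta_t$, and $\overline{A(\theta_t)x_t}=Hz$. This is a pattern, and

$$2P=Z-2\alpha^2z^{\mathrm T}h+\alpha^2\,\overline{\|Gc_t\|_H^2}+O(\alpha^4)=Z-\tfrac12\alpha^2\Lambda+O(\alpha^4).$$

Fix $\alpha$ so small that $2P<Z$. Lemma 3 gives $S_\infty\le P<Z/2$. By (18) and (19),

$$C\nu\ge Q\ge\frac{Z^2}{2P}-Z>0.$$

This lower bound does not depend on the subsequence. ∎

### F. Proof of Theorem 3

If $\tau=1$, then $b=0$ and $R=0$, so assume $\tau\ge2$. From $Z=z^{\mathrm T}b=\gamma g^{\mathrm T}Dz/4$, we obtain

$$R\|g\|_H^2=16Z/\gamma. \tag{23}$$

With $\delta=(\kappa-1)/(\kappa+1)$, we have $-2\delta H\preceq D\preceq2\delta H$. Hence $Z\le\|b\|_{H^{-1}}^2\le\gamma^2\delta^2\|g\|_H^2/4$, and (23) gives (7). Equality was shown in Sect. V-A.

Now let $R>1$, and put $\alpha^2=\frac\gamma2(1-1/R)<\frac14$. Consider

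$$\theta_{t,1}=\tfrac12+(-1)^t\alpha,\qquad x_t=\frac zR+(-1)^t\frac{\alpha g}2.$$

We have $x_{t+1}=x_t-G\theta_t$ and

$$\overline{A(\theta_t)x_t}-b=\frac{Hz}R+\frac{\alpha^2}2Dg-b=\frac{Hz-b}R\in V.$$

This is a pattern. By (23), it has $2P=Z(2R-1)/R^2$. Lemma 3 and (21) therefore give the stated limit of $S$, together with

$$\beta=Z(1-1/R),\qquad\sigma^2=2\beta/R.$$

The space $V$ is a line, on which $v^{\mathrm T}Bv'=\frac R4v^{\mathrm T}Hv'$. Put $v_t=\Pi(\hat x_t-\mu)$, and note that $Gu_t=u_{t,1}g$. Equations (12), (14), (17), and (23) yield

$$\beta=\frac R8\lim\big\langle\|v_t-v_{t+1}\|_H^2\big\rangle=\frac R8\|g\|_H^2\,\nu=\frac{2Z}\gamma\,\nu.$$

Thus $\nu=\frac\gamma2(1-1/R)$, as claimed.

The same identity shows that $\langle\|v_t-v_{t+1}\|_H^2\rangle\to4\sigma^2$, whereas $\limsup\langle\|v_t\|_H^2\rangle\le\sigma^2$. The parallelogram law forces $\langle\|v_t+v_{t+1}\|_H^2\rangle\to0$. By (17), $(u_{t,1}+u_{t+1,1})g$ agrees in mean square with

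$$v_t-v_{t+2}=(v_t+v_{t+1})-(v_{t+1}+v_{t+2}),$$

and so it tends to zero in mean square. Since $\bar\theta\to p$ and $n/T\to0$, the alternation statement follows. ∎
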